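# Belief Affirming by Counting Switches

Claude

*Autonomous unpublished manuscript*

Monderer, Samet, and Sela proved that, in a finite game, a player's expected payoff and her average past payoff approach each other in three kinds of learning processes: discrete fictitious play with a vanishing frequency of switches, continuous fictitious play, and time-consistent, non-nostalgic averaging processes. We derive all three results from one counting inequality, with no derivative, envelope theorem, or differential equation. As in their paper, actions are pure and change finitely often in bounded time. We also show that a discrete fictitious play has this property for a player exactly when her forced switches have vanishing frequency. *Journal of Economic Literature* Classification Numbers: C72, C73, D83.

## 1. INTRODUCTION

Suppose that a finite game is played over and over, and that one of the players always best replies to the average of her rivals' past joint moves. At time $t$ she can compare two numbers: the payoff $E(t)$ that she expects from her current action, and the average payoff $A(t)$ that she has received so far. Monderer, Samet, and Sela [7] call the process *belief affirming* if $E(t)-A(t)$ tends to zero.

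Their main result is that fictitious play is belief affirming in continuous time, and also in discrete time if it is *smooth*, that is, if the frequency of the player's switches tends to zero. They extend the continuous result to a class of weighted averages. The discrete result was obtained independently by Fudenberg and Levine [2].

Each of the three cases has its own proof in [7]. The discrete case combines two one-sided estimates: the Rosy Theorem, and the inequality now known as the be-the-leader lemma (see Kalai and Vempala [5]). In the continuous case the function $tE(t)$ is differentiated between switches and the pieces are joined by continuity. For weighted averages, a differential equation for the payoff gap is derived and solved.

Later proofs keep the division between discrete and continuous time. In discrete time, de Rooij, van Erven, Grünwald, and Koolen [1, Lemma 9] bound the regret of the follow-the-leader rule, with ties split evenly, by the number of leader changes. Huang, Lattimore, György, and Szepesvári [4, Proposition 3.1] compute the regret of following the leader by summation by parts. In continuous time, Viossat and Zapechelnyuk [9, Proposition 2] and Ostrovski and van Strien [8, Theorems 2.2 and 2.4] differentiate a maximum by means of an envelope theorem.¹

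We show that the count is the only argument needed. Cut time into cells, at whose endpoints the player best replies. Her maximal regret is the same at both ends of a cell that contains no switch. Its total change is therefore at most a constant times the cell size times the number of switches. This is Theorem A of Section 2. Cells of size one give the discrete result. Cells of size tending to zero give the continuous result in Section 3, and the result on weighted averages in Section 4.

The ingredients are familiar. The count in [1] is the closest antecedent of Theorem A, and our discrete case, taken alone, is a variant of it. The fact that playing an action adds nothing to the regret for that action is used by Hart and Mas-Colell [3, Proposition 4.3], and underlies the intuition offered in [9]. Kwon and Mertikopoulos [6], following an idea of Sorin, view discrete sequences as step functions in order to pass from continuous to discrete time for regularized learning rules. Our contribution is to go in the opposite direction: once the count records the cell size, it replaces the differential arguments altogether.

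Section 5 is not needed for these proofs. It shows that smoothness becomes necessary as well as sufficient if one counts only the switches that the player is forced to make.

¹ These two papers allow mixed actions and switching times that accumulate. Such paths lie outside the model of [7] and are not treated here.

## 2. COUNTING SWITCHES IN DISCRETE PROCESSES

Fix a finite game and a player $i$. Let $S^i$ be her set of actions, $S^{-i}$ the set of joint actions of the others, $S=S^i\times S^{-i}$, and $u\colon S\to\mathbb R$ her payoff function. We extend $u(s,\cdot)$ linearly to probability distributions on $S^{-i}$, and put

$$D=\max\{|u(s,z)-u(s',z)| : s,s'\in S^i,\ z\in S^{-i}\}.$$

The other players need not be learning, and ties may be broken in any way. Statements about all the players follow by applying the results to each one.

A *path* is a right continuous function $\sigma\colon[0,\infty)\to S$ with finitely many discontinuities in each bounded interval. A *switch* is a discontinuity point of $\sigma^i$, and $M(t)$ is the number of switches in $(0,t]$. A path is *discrete* if it is constant on $[k,k+1)$ for $k=0,1,2,\dots$. A discrete path is *smooth* if $M(t)/t\to0$.

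A *weight* is a continuous function $F\colon[0,\infty)\to[0,\infty)$ such that $G(t)=\int_0^tF(\tau)\,d\tau$ is positive for all $t>0$. For $t>0$ the player's belief, average payoff, and expected payoff are

$$b(t)=\frac1{G(t)}\int_0^t\sigma^{-i}(\tau)F(\tau)\,d\tau,\qquad A(t)=\frac1{G(t)}\int_0^tu(\sigma(\tau))F(\tau)\,d\tau,\qquad E(t)=u(\sigma^i(t),b(t)),$$

where joint actions are identified with point masses.

Fictitious play uses the weight $F=1$, so that $G(t)=t$. A *discrete fictitious play* for $i$ is a discrete path on which $\sigma^i(t)$ is a best reply to $b(t)$ for $t=1,2,\dots$. At these times $b(t)$ and $A(t)$ are the ordinary averages over the periods $0,\dots,t-1$. A process is *belief affirming* for $i$ if $E(t)-A(t)\to0$ as $t\to\infty$, the limit being taken along the integers for discrete fictitious play.

Define the *regret* for an action $s$, and the *maximal regret*, by

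$$R_s(t)=\int_0^t\bigl[u(s,\sigma^{-i}(\tau))-u(\sigma(\tau))\bigr]F(\tau)\,d\tau,\qquad R(t)=\max_{s\in S^i}R_s(t).$$

For $t>0$ we have $R_s(t)=G(t)\,[u(s,b(t))-A(t)]$, so the best replies to $b(t)$ are the actions of maximal regret. Accordingly, call $t\geqslant0$ a *best-reply time* if $R_{\sigma^i(t)}(t)=R(t)$. Time $0$ is always one, since all regrets start at zero. At a positive best-reply time,

$$E(t)-A(t)=\frac{R(t)}{G(t)}.\tag{1}$$

**THEOREM A** (The Counting Inequality). *Fix a path and a weight. Let $\tau_0<\dots<\tau_k$ be best-reply times, and let $h>0$ satisfy $G(\tau_j)-G(\tau_{j-1})\leqslant h$ for $j=1,\dots,k$. Then*

$$|R(\tau_k)-R(\tau_0)|\leqslant D\,h\,M(\tau_k).$$

*Proof.* Consider a cell $(p,q]=(\tau_{j-1},\tau_j]$. If it contains no switch, then one action $s$ is played throughout $[p,q]$. The integrand of $R_s$ vanishes there, and so

$$R(q)=R_s(q)=R_s(p)=R(p).$$

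There are at most $M(\tau_k)$ other cells. Across each of them every $R_s$ changes by at most $Dh$, and hence so does the maximum $R$. ∎

Taking $h=1$ gives Theorem C of [7].

**THEOREM B.** *In a discrete fictitious play for $i$, $|E(t)-A(t)|\leqslant DM(t)/t$ for $t=1,2,\dots$. In particular, if the play is smooth then it is belief affirming for $i$.*

*Proof.* Theorem A, applied to the times $0,1,\dots,t$, gives $|R(t)|\leqslant DM(t)$. Now use (1). ∎

## 3. COUNTING SWITCHES IN CONTINUOUS PROCESSES

A path is a *continuous process* for $i$, with weight $F$, if there is a time $t_1>0$ such that $\sigma^i(t)$ is a best reply to $b(t)$ for every real $t\geqslant t_1$. Play before $t_1$ is arbitrary. When $F=1$ the process is a *continuous fictitious play* for $i$.

The cells can now be made as small as we like, while the number of switches stays the same. This is why no smoothness assumption appears in the next result, which contains Theorem D of [7, Section 3].

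**THEOREM C.** *In a continuous process for $i$,*

$$E(t)-A(t)=\frac{R(t_1)}{G(t)}\qquad\text{for all } t\geqslant t_1.\tag{2}$$

*In particular, a continuous fictitious play for $i$ is belief affirming for $i$.*

*Proof.* Fix $t>t_1$ and $h>0$. As $G$ is continuous, $[t_1,t]$ can be cut into finitely many cells across each of which $G$ grows by at most $h$. By Theorem A, $|R(t)-R(t_1)|\leqslant DhM(t)$. Since $h$ is arbitrary, $R(t)=R(t_1)$, and (2) follows from (1). For fictitious play, $G(t)=t\to\infty$. ∎

## 4. WEIGHTED AVERAGING PROCESSES

In the averaging processes of [7], the player at time $t$ averages both her rivals' moves and her own payoffs with a density $f(t,\cdot)$ on $[0,t]$, and she best replies from some time $t_1>0$ on. The process is *time-consistent* if $f(t,\tau)=F(\tau)/G(t)$ for some weight $F$. Thus the time-consistent averaging processes are exactly the continuous processes of Section 3. The process is *non-nostalgic* if $\int_d^\infty f(\tau,\tau)\,d\tau=\infty$ for some $d>0$. The following is the theorem of [7, Section 5].

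**THEOREM D.** *If an averaging process is time-consistent and non-nostalgic for $i$, then it is belief affirming for $i$.*

*Proof.* Since $G$ is nondecreasing, for $t\geqslant d$,

$$\int_d^t f(\tau,\tau)\,d\tau=\int_d^t\frac{F(\tau)}{G(\tau)}\,d\tau\leqslant\frac{G(t)}{G(d)}.$$

Hence $G(t)\to\infty$, and (2) applies. ∎

## 5. FORCED SWITCHES AND BELIEF AFFIRMING

The proof of the three results is complete. We now ask how much is lost, in discrete time, by counting switches and ignoring their size.

Smoothness is not necessary for belief affirming: a player whose payoff function is constant may switch in every period, and yet $E(t)=A(t)$. Her switches, however, are voluntary. In a discrete fictitious play, call a switch at time $t$ *forced* if $\sigma^i(t-1)$ is not a best reply to $b(t)$. Let $K(t)$ be the number of forced switches in $(0,t]$.

**THEOREM E.** *A discrete fictitious play for $i$ is belief affirming for $i$ if and only if $K(t)/t\to0$.*

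*Proof.* All times in this proof are integers. Let $t\geqslant1$ and $s=\sigma^i(t-1)$. Then $R(t-1)=R_s(t-1)=R_s(t)$, so

$$R(t)-R(t-1)=R(t)-R_s(t).$$

This increment is positive at a forced switch and zero otherwise. It is at most $D$, since no regret changes by more than $D$ in one period. Hence $R$ is nondecreasing along the integers and $0\leqslant R(t)\leqslant DK(t)$.² By (1), the condition is sufficient.

For necessity, fix an integer $L\geqslant1$. The sums of at most $L$ numbers of the form $u(s,z)-u(s',z)$ form a finite set. Let $\delta>0$ be a lower bound for its positive members. Put $m=|S^i|+1$, and group the forced switches up to time $t$ into $\lfloor K(t)/m\rfloor$ blocks of $m$ consecutive ones, discarding the remainder. The blocks span disjoint time intervals, so at most $t/L$ of them span an interval longer than $L$.

Each of the other blocks contains two times $p<q$ at which the player chooses the same action, say $s$. Then

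$$R(q)-R(p)=R_s(q)-R_s(p).$$

The left side is positive, because the switch at $q$ is forced. The right side is a sum of $q-p\leqslant L$ payoff differences. Thus $R$ grows by at least $\delta$ within the block, and there are at most $R(t)/\delta$ such blocks. Consequently,

$$\left\lfloor\frac{K(t)}m\right\rfloor\leqslant\frac tL+\frac{R(t)}\delta.$$

If the play is belief affirming then $R(t)/t\to0$ by (1), and so $\limsup_{t\to\infty} K(t)/t\leqslant m/L$. Since $L$ is arbitrary, $K(t)/t\to0$. ∎

**COROLLARY 1.** *Suppose that, in a discrete fictitious play for $i$, the player keeps her action whenever it remains a best reply. Then the play is belief affirming for $i$ if and only if it is smooth.*

*Proof.* Every switch is forced, so $K=M$. ∎

² By (1), the lower bound is the Rosy Theorem of [7].

## REFERENCES

Where an arXiv number is given, statement numbers refer to the arXiv version.

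1. S. de Rooij, T. van Erven, P. D. Grünwald, and W. M. Koolen, Follow the leader if you can, hedge if you must, *J. Mach. Learn. Res.* **15** (2014), 1281–1316; arXiv:1301.0534.
2. D. Fudenberg and D. K. Levine, Consistency and cautious fictitious play, *J. Econ. Dynam. Control* **19** (1995), 1065–1089.
3. S. Hart and A. Mas-Colell, A general class of adaptive strategies, *J. Econ. Theory* **98** (2001), 26–54.
4. R. Huang, T. Lattimore, A. György, and C. Szepesvári, Following the leader and fast rates in linear prediction: Curved constraint sets and other regularities, arXiv:1702.03040, 2017.
5. A. Kalai and S. Vempala, Efficient algorithms for online decision problems, *J. Comput. System Sci.* **71** (2005), 291–307.
6. J. Kwon and P. Mertikopoulos, A continuous-time approach to online optimization, arXiv:1401.6956, 2014.
7. D. Monderer, D. Samet, and A. Sela, Belief affirming in learning processes, *J. Econ. Theory* **73** (1997), 438–452.
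8. G. Ostrovski and S. van Strien, Payoff performance of fictitious play, arXiv:1308.4049, 2013.
9. Y. Viossat and A. Zapechelnyuk, No-regret dynamics and fictitious play, *J. Econ. Theory* **148** (2013), 825–842; arXiv:1207.0660.
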